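# SIMULATED ANNEALING WITH GENERAL ACCEPTANCE PROBABILITIES ATTAINS THE GOEMANS–WILLIAMSON BOUND ON REGULAR GRAPHS OF LARGE DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how good a solution an annealing method can guarantee in polynomial time when its acceptance probabilities may be chosen freely. Consider the maximum cut problem with $n$ vertices, edge weights in $[0,1]$ and maximum degree $d\ge d_0(\varepsilon)$. We give a single-switch method whose expected cut after $O(n^2)$ iterations is at least $0.878\ldots$ times the optimum, less $\varepsilon nd$. On regular graphs this is, up to $O(\varepsilon)$, the Goemans–Williamson ratio, which is best possible under the unique games conjecture. If the vertices are proposed cyclically, the same bound is reached in $O(n^3)$ iterations by comparing the true change in cost with random, non-monotone thresholds drawn without looking at the edges. In contrast, on certain graphs and from a bad starting solution, the Metropolis method stays near the ratio $1/2$ for an exponential time. This holds at every constant temperature and for every cooling schedule that starts below a specified high temperature.

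WORST-CASE PERFORMANCE; GENERAL ACCEPTANCE PROBABILITIES; THRESHOLD ACCEPTING; MAXIMUM CUT

## 1. Introduction and summary

> 'No method other than SDP is known to yield an approximation better than 1/2 for Max Cut' (Trevisan (2008), on the position before his spectral algorithm).

A local search method for the maximum cut problem moves one vertex at a time to the other side of the cut. If only improving switches are made, it may stop at about half the optimal value. An annealing method also makes some deteriorating switches, according to its *acceptance probability functions* (a.p.f.'s). Two questions arise:

(i) what can such a method guarantee after polynomially many iterations?

(ii) does the answer depend on the a.p.f.'s?

Anily and Federgruen (1987) introduced a convergence theory for general a.p.f.'s, and noted empirical evidence that non-standard ones can perform better. Sharp conditions for convergence to a global optimum were obtained by Hajek (1988) and Tsitsiklis (1989), and Schuur (1997) classified the cost-dependent rules that satisfy detailed balance. These results do not answer (i) or (ii), since convergence may take exponentially long.

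The benchmark for the maximum cut problem is the semidefinite programming (SDP) algorithm of Goemans and Williamson (1995). Its ratio is
$$\alpha=\min_{-1\le t<1}\frac{2\arccos t}{\pi(1-t)}=0.878\ldots .$$
Achieving a larger ratio is NP-hard under the unique games conjecture, see Khot et al. (2007) and Mossel et al. (2010). A recent preprint, OpenAI (2026), announces this hardness unconditionally.

This paper shows that annealing can meet the benchmark. We prove the following for graphs with weights in $[0,1]$ and maximum degree $d\ge d_0(\varepsilon)$.

(a) *Uniform proposals.* With suitable a.p.f.'s, $O(n^2)$ iterations from any starting solution give an expected cut of at least $\alpha$ times the optimum, less $\varepsilon nd$. The main a.p.f. is the heat bath rule, applied to a cost difference in which each edge carries a preassigned random sign.

(b) *True cost differences.* With cyclic proposals, the same bound is attained in $O(n^3)$ iterations by accepting the $k$th switch exactly when the change in cost is below a preassigned random threshold $\tau_k$.

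(c) *Optimality.* On regular graphs both methods have ratio $\alpha-O(\varepsilon)$, and exceeding $\alpha$ on these graphs is as hard as on all simple graphs.

(d) *Failure of the classical designs.* There are graphs on which (a) gives a ratio near $\alpha$, while the Metropolis and heat bath methods, from a bad starting solution, stay near $1/2$. This covers constant temperatures, and cooling from at most a specified temperature at which the Metropolis rule accepts almost every switch.

In (a) and (b) only the current cut and the iteration count change during a run. The design is drawn in advance from a distribution depending only on $n$, $d$ and $\varepsilon$. Some such restriction is needed, since otherwise an optimal cut could be written into the a.p.f.'s.

The results have limitations. The constant $d_0$ is very large. The error $\varepsilon nd$ is a small relative error only if $d$ is comparable with the average degree, so other graphs must first be made regular by copying vertices. The thresholds in (b) are far from monotone. We do not know whether $\alpha$ can be reached using both uniform proposals and true cost differences only.

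The method works as follows. Each vertex is given a random direction, and its side of the cut is read as an orientation of that direction. A vertex with many neighbors then sees a *vector*, although each neighbor holds only one bit. In local equilibrium these vectors nearly solve the semidefinite relaxation, and the vertices whose directions are close to a given one hold a sample of a rounded solution. We erase all other vertices, and ordinary descent extends the sample to a cut of nearly the same value or better.

Polynomial-time guarantees for annealing are known for approximate matchings (Sasaki and Hajek (1988)), spanning trees (Doerr et al. (2022)) and planted bisections (Jerrum and Sorkin (1998)). Oveis Gharan and Vondrák (2011) anneal a smoothed objective in submodular maximization. Liu et al. (2024) obtain a cut fraction $1/2+\Omega(d^{-1/2})$ for heat bath dynamics on triangle-free graphs. We know of no published worst-case ratio bounded away from $1/2$, uniformly in the degree, for single-switch annealing on cuts. The spectral method of Trevisan (2008) has ratio at least $0.614$ (Soto (2015)), a bound approached by the random walk method of Kale and Seshadhri (2010).

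Several of our tools are borrowed. The use of entropy decrease to obtain local equilibrium follows Liu et al. (2024). The proof of Lemma 1(iii) is a discrete integration by parts in the spirit of Mermin (1967). Our test directions adapt the argument of Mei et al. (2017) for the low-rank method of Burer and Monteiro (2003). Spins confined to random axes are familiar from the model of Harris et al. (1973). Threshold accepting is due to Dueck and Scheuer (1990).

Section 2 defines the method and proves three lemmas. Section 3 establishes (a)–(c), and Section 4 establishes (d).

## 2. Notation and preliminaries

Let $w_{uv}=w_{vu}\in[0,1]$ be the edge weights, with $w_{vv}=0$. Let $W=\sum_{u<v}w_{uv}$ and $d=\max_v\sum_u w_{uv}$, so that $d\le n$. We assume $d\ge3$. A solution is a vector $x\in\{-1,1\}^n$, and its cost is the weight of the uncut edges. Switching vertex $v$ changes the cost by
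$$\Delta_v(x)=-x_v\sum_u w_{uv}x_u .$$

For families $p=(p_v)$ and $q=(q_v)$ with values in a Euclidean space, put
$$\langle p,q\rangle=\frac1n\sum_v p_v\cdot q_v,\qquad \|p\|_1=\frac1n\sum_v|p_v|,\qquad \|p\|_2^2=\langle p,p\rangle,\qquad \|p\|_\infty=\max_v|p_v| .$$
Products of families are taken coordinatewise. Let $J_{uv}=-w_{uv}/d$, let $Q(p)=\langle p,Jp\rangle$, and let
$$\operatorname{cut}(p)=\sum_{u<v}w_{uv}\frac{1-p_u\cdot p_v}{2}=\frac W2+\frac{nd}{4}\,Q(p).\tag{1}$$
Let $Q^*$ and $\mathrm{SDP}$ be the maxima of $Q(z)$ and $\operatorname{cut}(z)$ over all families $z$ of unit vectors. Then $\mathrm{SDP}$ is at least the weight of a maximum cut.

Call a symmetric matrix $A$ *admissible* if $|A_{uv}|\le|J_{uv}|$ for all $u,v$. For such a matrix,
$$\sum_u|A_{uv}|\le1,\qquad \sum_uA_{uv}^2\le\frac1d,\qquad \|Ap\|_1\le\|p\|_1,\tag{2}$$
$$|\langle p,Ap\rangle-\langle q,Aq\rangle|\le(\|p\|_\infty+\|q\|_\infty)\,\|A(p-q)\|_1 .\tag{3}$$

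*Definition 1 (masked annealing).* Fix integers $R\ge2$ and $\Lambda\ge1$, and put $\beta=R^3$ and $c=d/(2\beta)$. Draw independently *labels* $\ell_1,\dots,\ell_n$ and a vector $g$, all uniform on the unit sphere of $\mathbb R^R$, and an integer $K$ uniform on $\{0,\dots,\Lambda n^2-1\}$. Given these, draw independent *signs* $\sigma_{uv}=\sigma_{vu}\in\{-1,1\}$, $u<v$, with means $\ell_u\cdot\ell_v$. Put
$$\Delta^\sigma_v(x)=-x_v\sum_{u\ne v}\sigma_{uv}w_{uv}x_u,\qquad B=\{v:|\ell_v-g|\le R^{-4}\}.$$
Each iteration proposes to switch a uniformly chosen vertex $v$. The acceptance probabilities are as follows.

| Phase | Iterations | Acceptance probability |
|---|---|---|
| I | $K$ | $1/(1+\exp(\Delta_v^\sigma(x)/c))$ |
| II | $n\lceil\log d\rceil$ | $0$ if $v\in B$, and $1/2$ otherwise |
| III | $n\lceil\log d\rceil$ | $1$ if $\Delta_v(x)<0$, and $0$ otherwise |

In the lemmas and in the proof of Theorem 1, constants in $O(\cdot)$ depend only on $R$. For random families or numbers, we write $p\approx q$ if $E\|p-q\|_1=O(d^{-1/4})$.

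We first describe the solution at the end of Phase I. Define
$$t_v=\beta\sum_{u\ne v}J_{vu}\sigma_{vu}x_u,\qquad \xi_v=x_v-\tanh t_v,\qquad s_v=\operatorname{sech}^2t_v .$$
An iteration of Phase I at $v$ resamples $x_v$ with mean $\tanh t_v$. Let $T_v$ be its transition matrix. For a function $h$ of $x$, let $\partial_vh$ be half the difference between its values at $x_v=1$ and $x_v=-1$. Neither $T_vh$ nor $\partial_vh$ depends on $x_v$, and
$$h=T_vh+\xi_v\,\partial_vh .\tag{4}$$

**Lemma 1 (local equilibrium).** Fix the labels and signs, and let $x$ be the solution at the end of Phase I.

(i) There are numbers $\rho_v\ge0$ with $\sum_v\rho_v^2=O(1/\Lambda)$ such that $|E\,\xi_vh|\le\rho_v(Eh^2)^{1/2}$ whenever $h$ does not depend on $x_v$.

(ii) If $\phi$ is a fixed family with $\|\phi\|_\infty\le1$, then $E\|J(\phi\xi)\|_2^2=O(d^{-1/2})$.

(iii) Let $z$ be a fixed family of unit vectors. Let $b_v$ be real functions of $x$ with $b_v=O(1)$ and $\partial_ub_v=O(|J_{uv}|)$, so that in particular $\partial_vb_v=0$. Then
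$$\frac1n\,E\Big[\sum_vs_vb_v^2-\beta\sum_{u\ne v}J_{uv}\sigma_{uv}(z_u\cdot z_v)\,s_ub_us_vb_v\Big]\ge-O(\Lambda^{-1}+d^{-1/2}).$$

*Proof.* (i) The matrix $T_v$ resamples $x_v$ from its conditional law under
$$\pi(x)\propto\exp\Big(\beta\sum_{u<v}J_{uv}\sigma_{uv}x_ux_v\Big).$$
Let $\nu_k$ be the law after $k$ iterations, and let $D$ denote relative entropy. By (2), $D(\nu_0\|\pi)\le n(\log2+\beta)$. The chain rule gives
$$D(\nu_kT_v\|\pi)=D(\nu_k\|\pi)-D(\nu_k\|\nu_kT_v).$$
Since $\nu_{k+1}=n^{-1}\sum_v\nu_kT_v$, convexity yields
$$\frac1n\sum_vD(\nu_k\|\nu_kT_v)\le D(\nu_k\|\pi)-D(\nu_{k+1}\|\pi).$$
The law $\nu$ of $x$ is the average of $\nu_k$ over $k<\Lambda n^2$. Summing over $k$ and using joint convexity, we get $\sum_vD(\nu\|\nu T_v)=O(1/\Lambda)$.

Let $\rho_v$ be the $L^2(\nu)$ norm of $E(\xi_v\mid x_u,\,u\ne v)$. Pinsker's inequality for the conditional laws gives $\rho_v^2\le2D(\nu\|\nu T_v)$, and (i) follows from the Cauchy–Schwarz inequality. With $\rho=\sum_v\rho_v$ we also obtain
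$$\rho^2/n=O(1/\Lambda),\qquad \rho/n=O(d^{-1/2}).\tag{5}$$

(ii) For $u\ne u'$, (4) gives $\xi_{u'}=T_u\xi_{u'}+O(1/d)$. Hence $E\,\xi_u\xi_{u'}=O(\rho_u+1/d)$ by (i). Expanding the square and using (2), we find $E\|J(\phi\xi)\|_2^2=O(\rho/n+1/d)$.

(iii) Let $\Xi=\sum_vz_vb_v\xi_v$. For $u\ne v$, Taylor's formula gives
$$\partial_v\xi_u=-\beta J_{uv}\sigma_{uv}s_u+O(J_{uv}^2).$$
The product rule is $\partial_v(hh')=h\,\partial_vh'+h'\,\partial_vh-2x_v\,\partial_vh\,\partial_vh'$. Therefore
$$\partial_v\Xi=z_vb_v+\sum_{u\ne v}z_u\big(\xi_u\,\partial_vb_u-\beta J_{uv}\sigma_{uv}s_ub_u\big)+O(1/d).\tag{6}$$
In particular $\partial_v\Xi=O(1)$. By (4),
$$E|\Xi|^2=\sum_vE[\xi_vb_v\,z_v\cdot T_v\Xi]+\sum_vE[\xi_v^2b_v\,z_v\cdot\partial_v\Xi].$$
By (i), the first sum is $O\big(\rho\,((E|\Xi|^2)^{1/2}+1)\big)$. Completing the square shows that the second sum is at least $-O(\rho^2+\rho)$. Since $\xi_v^2=s_v-2\xi_v\tanh t_v$, another use of (i) gives
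$$\sum_vE[s_vb_v\,z_v\cdot\partial_v\Xi]\ge-O(\rho^2+\rho).$$

Now substitute (6). This produces the two sums in the statement, an error $O(n/d)$, and the terms $(z_u\cdot z_v)E[s_vb_v\xi_u\,\partial_vb_u]$. The function $\partial_vb_u$ does not depend on $x_u$, and $s_vb_v=T_u(s_vb_v)+O(|J_{uv}|)$. Each of these terms is therefore $O(|J_{uv}|\rho_u+J_{uv}^2)$, and their sum is $O(\rho+n/d)$. Divide by $n$ and use (5). ∎

The solution $x$ depends on the labels and signs. The next lemma allows us to average over them nevertheless, because its bounds are uniform.

**Lemma 2 (averaging).** Let $A$ be a non-random admissible matrix.

(i) We have
$$E\sup_{a,b\in[-1,1]^n}\Big|\frac1n\sum_{u\ne v}A_{uv}(\sigma_{uv}-\ell_u\cdot\ell_v)a_ub_v\Big|=O(d^{-1/2}).$$

(ii) Let $F(\ell,y)$ be defined for $\ell,y\in\mathbb R^R$ with $|\ell|=1$ and $|y|\le1$, and take values in a Euclidean space of dimension at most $R^2$. Suppose that $F$ and its Lipschitz constant in $y$ are $O(1)$. Let $\bar F(y)$ be its mean over uniform $\ell$, and put
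$$e_v(p)=F(\ell_v,(Jp)_v)-\bar F((Jp)_v).$$
Then, with suprema over all families $p$ in the unit ball of $\mathbb R^R$,
$$E\sup_p\Big|\frac1n\sum_ve_v(p)\Big|+E\sup_p\|Ae(p)\|_1=O(d^{-1/2}).$$

*Proof.* (i) The supremum is attained at one of $4^n$ pairs of sign vectors. Given the labels, each of these sums is centered and sub-Gaussian with variance parameter $O(1/(nd))$, by Hoeffding's lemma and (2). The expected maximum is therefore $O(d^{-1/2})$.

(ii) We have $\|Ae\|_1=\sup_q\langle Aq,e\rangle$, the supremum being over $\|q\|_\infty\le1$. It thus suffices to bound
$$E\sup_{p,q}\Big|\frac1n\sum_v\big(G(\ell_v,\mathbf y_v)-\bar G(\mathbf y_v)\big)\Big|,\qquad \mathbf y_v=((Jp)_v,(Aq)_v),$$
where $G(\ell,(y,y'))$ is either a coordinate of $F(\ell,y)$ or $y'\cdot F(\ell,y)$. In both cases $G$ is bounded and Lipschitz in $(y,y')$ on the product of the unit balls.

Subtracting $G(\ell,0)$ costs $O(n^{-1/2})$, so assume $G(\ell,0)=0$. By symmetrization, and because the class contains the zero function, the expectation is at most
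$$4E\sup_{p,q}\frac1n\sum_v\epsilon_vG(\ell_v,\mathbf y_v),$$
where the $\epsilon_v$ are independent fair signs.

The contraction inequality of Maurer (2016) states that, for $L$-Lipschitz real functions $h_v$ and any set of families $\mathbf y$,
$$E\sup_{\mathbf y}\sum_v\epsilon_vh_v(\mathbf y_v)\le\sqrt2\,L\;E\sup_{\mathbf y}\sum_v\boldsymbol\epsilon_v\cdot\mathbf y_v ,$$
where all coordinates of the $\boldsymbol\epsilon_v$ are independent fair signs. Applied conditionally on the labels, it bounds our expectation by $O(E\|J\boldsymbol\epsilon\|_1+E\|A\boldsymbol\epsilon'\|_1)$, with $\boldsymbol\epsilon$ and $\boldsymbol\epsilon'$ two such families. This is $O(d^{-1/2})$ by (2). ∎

The last lemma is used for Phases II and III. Let $x^k$ be the solution after $k$ iterations of a phase. Let $p^k_v$ be the conditional mean of $x_v^{k+1}$, given the past and given that $v$ is proposed.

**Lemma 3.** Let $m^0$ be determined at the start of the phase, and put $m^{k+1}=m^k+(p^k-m^k)/n$. Then for all $k$,
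$$E\|J(x^k-m^k)\|_1\le E\|J(x^0-m^0)\|_1+2d^{-1/2}.$$

*Proof.* We have
$$x^{k+1}-m^{k+1}=(1-1/n)(x^k-m^k)+\zeta^k,$$
where the $\zeta^k$ are martingale differences. At most one coordinate changes in an iteration, so (2) gives
$$E\|J\zeta^k\|_2^2\le E\|J(x^{k+1}-x^k)\|_2^2\le\frac4{nd}.$$
The differences are orthogonal, and $\sum_{j\ge0}(1-1/n)^{2j}\le n$. ∎

## 3. Main results

**Theorem 1.** For every $\varepsilon>0$ there are $R$, $\Lambda$ and $d_0$ with the following property. On every graph with weights in $[0,1]$ and maximum degree $d\ge d_0$, and from every starting solution, masked annealing stops within $(\Lambda+2)n^2$ iterations at a solution $x^*$ with
$$E\operatorname{cut}(x^*)\ge\alpha\cdot\mathrm{SDP}-\varepsilon nd .\tag{7}$$

*Proof.* Let $x$ be the solution at the end of Phase I, and put
$$Y_v=\sum_uJ_{vu}\ell_ux_u .$$
Then $|Y_v|\le1$, and $Y$ is independent of $g$. By Lemma 2(i),
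$$(t_v)_v\approx(\beta\,\ell_v\cdot Y_v)_v .\tag{8}$$

Let $\ell$ be uniform on the sphere, with first coordinate $\ell^{(1)}$. Define
$$\mu(r)=E\big[|\ell^{(1)}|\tanh(\beta r|\ell^{(1)}|)\big],\qquad \mu_\infty=E|\ell^{(1)}|,\qquad \lambda(y)=\frac{|y|}{\mu(|y|)} .$$
The function $\mu$ is increasing and concave on $[0,\infty)$. Since $\mu(r)/r$ extends to a smooth positive even function, $\lambda$ extends to a bounded Lipschitz function on the unit ball. By rotational symmetry,
$$M(y):=E[\ell\tanh(\beta\,\ell\cdot y)]=y/\lambda(y).$$
The Jacobian of $M$ has eigenvalue $1/\lambda(y)$ orthogonally to $y$, and eigenvalue $\mu'(|y|)\in[0,1/\lambda(y)]$ along $y$. Hence
$$\beta\lambda(y)\,E\big[\ell\ell^{\mathsf T}\operatorname{sech}^2(\beta\,\ell\cdot y)\big]=I-N(y),\tag{9}$$
where $N(y)$ is symmetric of rank at most one, with eigenvalues in $[0,1]$.

Put $U_v=M(Y_v)/\mu_\infty$, so that $|U_v|\le1$. Steps 1 and 2 show that $U$ nearly solves the relaxation. Step 3 rounds $U$, and Step 4 shows that Phases II and III realize the rounded value.

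*Step 1: a lower bound for the mean of $\lambda(Y_v)$.* Let $z$ attain $Q^*$, and let $A_{uv}=J_{uv}\,z_u\cdot z_v$. This matrix is admissible and non-random. Apply Lemma 1(iii) with $b_v=\lambda(Y_v)\ell_v^{(j)}$, which is permitted because $|\partial_uY_v|=|J_{uv}|$. Multiply by $\beta$, sum over $j=1,\dots,R$, and average over the labels and signs.

By Lemma 2(i) and (8), we may replace $\sigma_{uv}$ by $\ell_u\cdot\ell_v$ and $s_v$ by $\operatorname{sech}^2(\beta\ell_v\cdot Y_v)$, at a cost $O(d^{-1/4})$. Define the matrices
$$F_v=\beta\lambda(Y_v)\operatorname{sech}^2(\beta\ell_v\cdot Y_v)\,\ell_v\ell_v^{\mathsf T},$$
and use the trace inner product. Since $(\ell_u\cdot\ell_v)^2=\operatorname{tr}(\ell_u\ell_u^{\mathsf T}\ell_v\ell_v^{\mathsf T})$, the inequality becomes
$$E\,\frac1n\sum_v\lambda(Y_v)\operatorname{tr}F_v\ \ge\ E\langle F,AF\rangle-O(\Lambda^{-1}+d^{-1/4}).$$

By Lemma 2(ii), (3) and (9), we may replace $F_v$ by $I-N(Y_v)$ on both sides, at a cost of the same order. Now
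$$\operatorname{tr}(I-N(y))\le R,\qquad R-2\le\operatorname{tr}\big[(I-N(y))(I-N(y'))\big]\le R .$$
Using $n^{-1}\sum_{u,v}A_{uv}=Q^*$ and (2), we conclude that
$$E\,\frac1n\sum_v\lambda(Y_v)\ge Q^*-\frac2R-O(\Lambda^{-1}+d^{-1/4}).\tag{10}$$

*Step 2: the value of $U$.* Let $\phi$ be a fixed function on the sphere, with values in $\mathbb R$ or $\mathbb R^R$ and with $|\phi|\le1$. Put $M_\phi(y)=E[\phi(\ell)\tanh(\beta\ell\cdot y)]$. Lemma 1(ii), (8) and Lemma 2(ii), applied in this order, give
$$J\big(\phi(\ell_v)x_v\big)_v\approx J\big(\phi(\ell_v)\tanh(\beta\ell_v\cdot Y_v)\big)_v\approx J\big(M_\phi(Y_v)\big)_v .\tag{11}$$
For $\phi(\ell)=\ell$ this says that $Y\approx\mu_\infty JU$. Since $Y_v=\mu_\infty\lambda(Y_v)U_v$, we obtain
$$Q(U)\approx\frac1n\sum_v\lambda(Y_v)|U_v|^2 .$$

The inequality $t(1-\tanh t)\le\tanh t$ for $t\ge0$ gives
$$r(\mu_\infty-\mu(r))\le\beta^{-1}\tanh\beta r .$$
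Concavity of $\tanh$ gives $\mu(r)\ge R^{-1}\tanh\beta r$, and so $\mu_\infty\ge1/R$. With $r=|Y_v|$, and by continuity if $r=0$, it follows that
$$\lambda(Y_v)(1-|U_v|^2)\le\frac{2r(\mu_\infty-\mu(r))}{\mu(r)\mu_\infty}\le\frac{2R^2}{\beta}=\frac2R .$$
Together with (10) and (1), this yields
$$E\operatorname{cut}(U)\ge\mathrm{SDP}-nd\big(R^{-1}+O(\Lambda^{-1}+d^{-1/4})\big).\tag{12}$$

*Step 3: rounding.* Fix $Y$, and put $h_v=\tanh(\beta g\cdot Y_v)$. We claim that
$$E_g\operatorname{cut}(h)\ge\alpha\operatorname{cut}(U)-3ndR^{-1/2}.\tag{13}$$

Write a standard normal vector of $\mathbb R^R$ as $G=\sqrt R\,Sg$, with $S>0$ independent of $g$. Then $E|S-1|\le E|S^2-1|\le\sqrt{2/R}$. Put
$$a_v=\beta Y_v/\sqrt R,\qquad \hat h_v=\tanh(G\cdot a_v),\qquad \hat U_v=\sqrt{\pi/2}\;E[G\hat h_v].$$
Concavity gives $|\tanh St-\tanh t|\le|S-1|$ for all $t$, so $|\hat h_v-h_v|\le|S-1|$. Both $\hat U_v$ and $U_v$ are non-negative multiples of $Y_v$. Since $\sqrt{2/\pi}=\sqrt R\,\mu_\infty ES$,
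$$|\hat U_v|=\frac{E\big[S|g^{(1)}|\tanh(S\beta|Y_v||g^{(1)}|)\big]}{\mu_\infty\,ES}\le1 .$$
The numerator differs from $\mu(|Y_v|)$ by at most $2\mu_\infty E|S-1|$. Hence $|\hat U_v-U_v|\le3E|S-1|$.

The logistic law is a scale mixture of centered normal laws (Andrews and Mallows (1974)). Thus $\tanh t=E\operatorname{sign}(t+VZ)$, where $Z$ is standard normal and $V>0$ is independent of $Z$. Take independent copies $(V_v,Z_v)$. Let $\omega_v\in\mathbb R^R\times\mathbb R^n$ be the unit vector in the direction $(a_v,V_v\mathbf e_v)$, where $\mathbf e_v$ is the $v$th coordinate vector.

Given the $V_v$, the signs of $G\cdot a_v+V_vZ_v$ form a random hyperplane rounding of the $\omega_v$. Also, $\hat U_v$ is the mean of the $\mathbb R^R$-component of $\omega_v$. For $u\ne v$ we therefore have, as in Goemans and Williamson (1995),
$$1-E\,\hat h_u\hat h_v=\frac2\pi E\arccos(\omega_u\cdot\omega_v)\ge\alpha(1-E\,\omega_u\cdot\omega_v)=\alpha(1-\hat U_u\cdot\hat U_v).$$
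So $E\operatorname{cut}(\hat h)\ge\alpha\operatorname{cut}(\hat U)$. By (1)–(3), passing from $\hat h,\hat U$ to $h,U$ costs at most $2nd\sqrt{2/R}$. This proves (13).

*Step 4: Phases II and III.* Let $\theta>0$ be the measure of the cap $\{\ell:|\ell-g|\le R^{-4}\}$. It depends only on $R$. Condition on $g$ and apply (11) to the indicator of the cap. This gives
$$J(1_Bx)\approx\theta Jq^0,$$
where $q^0_v$ is the mean of $\tanh(\beta\ell\cdot Y_v)$ over the cap. We have $\|q^0\|_\infty\le1$ and $\|q^0-h\|_\infty\le\beta R^{-4}=1/R$.

In Phase II, $p^k=1_Bx$ for all $k$. Apply Lemma 3 with $m^0=x$. At the end of the phase $\|m^k-1_Bx\|_\infty\le1/d$. Consequently the solution $x^0$ with which Phase III starts satisfies $Jx^0\approx\theta Jq^0$.

Apply Lemma 3 to Phase III with $m^0=\theta q^0$. Then $Jx^k\approx Jm^k$, uniformly in $k$. Put
$$r_k=1-(1-\theta)(1-1/n)^k,\qquad q^k=m^k/r_k,\qquad \gamma_k=\frac1{nr_{k+1}} .$$
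Since $r_{k+1}=(1-1/n)r_k+1/n$, we have $\gamma_k\le\min\{1,1/(n\theta)\}$ and
$$q^{k+1}=q^k+\gamma_k(p^k-q^k).$$
Hence $\|q^k\|_\infty\le1$ for all $k$.

In Phase III, $p^k_v$ is the sign of $(Jx^k)_v$ whenever the latter is non-zero. Thus $\langle p^k-q^k,Jx^k\rangle\ge0$, so that the rescaled sequence makes approximate steps of the method of Frank and Wolfe (1956). It follows that
$$Q(q^{k+1})-Q(q^k)\ge2\gamma_k\langle p^k-q^k,Jq^k\rangle-4\gamma_k^2\ge-\frac{4}{n\theta^2}\|J(x^k-m^k)\|_1-\frac4{n^2\theta^2}.$$
Take expectations and sum over the $n\lceil\log d\rceil$ iterations. At the end $r_k\ge1-1/d$, so (3) gives
$$E\,Q(x^*)\ge E\,Q(q^0)-O(d^{-1/4}\log d)\ge E\,Q(h)-\frac2R-O(d^{-1/4}\log d).$$

Combining this with (12) and (13), we arrive at
$$E\operatorname{cut}(x^*)\ge\alpha\cdot\mathrm{SDP}-nd\big(5R^{-1/2}+O(\Lambda^{-1}+d^{-1/4}\log d)\big).$$
Choose first $R$, and then $\Lambda$ and $d_0$. ∎

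The a.p.f.'s of Phase I are not functions of the true change in cost. This defect can be removed if the vertices are proposed in the order $1,\dots,n,1,\dots,n,\dots$. We call each pass through the vertices a *sweep*.

**Theorem 2 (true cost differences).** Let $\varepsilon$, $\Lambda$ and $d_0$ be as in Theorem 1, and let $n\ge d\ge d_0$. There is a random sequence of at most $3(\Lambda+2)n^3$ thresholds $\tau_k\in[-\infty,\infty]$, whose law depends only on $n$, $d$ and $\varepsilon$, with the following property. Propose the vertices cyclically, and accept the $k$th switch if and only if its change in cost is less than $\tau_k$. Then (7) holds for every graph on $n$ vertices with weights in $[0,1]$ and maximum degree $d$, and for every starting solution.

*Proof.* Draw in advance the design of Definition 1 and the sequence of vertices that masked annealing will propose. An iteration of Phase I at $v$ is reproduced by three sweeps.

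In the first sweep, use the threshold $+\infty$ at every $u\ne v$ with $\sigma_{uv}=-1$, and $-\infty$ elsewhere. This turns $x$ into a solution $x'$ with $\Delta_v(x')=\Delta_v^\sigma(x)$.

In the second sweep, use $-\infty$ except at $v$. At $v$ use an independent threshold $\tau$ with $\Pr\{\tau>t\}=1/(1+e^{t/c})$.

The third sweep repeats the first, and so restores every vertex other than $v$.

An iteration of Phase II or III at $v$ takes one sweep, with threshold $-\infty$ except at $v$. In Phase II the threshold at $v$ is $-\infty$ if $v\in B$, and $\pm\infty$ with equal probabilities otherwise. In Phase III it is $0$. The final solution has the same law as in Theorem 1. ∎

**Corollary.** (i) On graphs with weights in $[0,1]$ in which every vertex has the same weighted degree $d\ge d_0$, the methods of Theorems 1 and 2 have expected ratio at least $\alpha-4\varepsilon$.

(ii) Fix an integer $k\ge1$. A polynomial-time algorithm with expected ratio $\alpha'$ on $k$-regular graphs with weights in $[0,1]$ yields one with expected ratio $\alpha'$ on all simple graphs.

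*Proof.* (i) A maximum cut has weight at least $W/2=nd/4$.

(ii) Discard isolated vertices, and let $d_v$ be the degree of $v$. Replace $v$ by $kd_v$ copies. For each edge $uv$, join every copy of $u$ to every copy of $v$ with weight $1/(d_ud_v)$. Every copy has weighted degree $k$, and every original edge receives total weight $k^2$.

A cut of the original graph lifts to a cut with the same fraction of the total weight. Conversely, given a cut of the new graph, choose one copy of each vertex independently and uniformly. This gives a cut of the original graph with the same expected fraction. ∎

Taking $k\ge d_0$, we see that annealing achieves the ratio $\alpha-4\varepsilon$ on every simple graph once its vertices have been copied. Part (ii) also shows that the hardness results quoted in Section 1 apply to the class of graphs in part (i).

## 4. Exponential acceptance probabilities

Suppose now that proposals are uniform and that the $k$th switch is accepted with probability $a(\Delta_v/c_k)$. Here $a(t)=\min\{1,e^{-t}\}$ (Metropolis) or $a(t)=1/(1+e^t)$ (heat bath).

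**Theorem 3.** Let $0<\delta<1/20$. There are $\eta>0$ and arbitrarily large graphs with weights in $[0,1]$, $d\ge\eta n$, $W\ge\eta nd$ and maximum cut at least $(1-6\delta)W$. Each has a starting solution and a number $c^*$ such that the following hold.

(i) At temperature $c^*$ and from any solution, the Metropolis rule accepts the proposed switch with probability at least $1-\delta$.

(ii) Let $\{c_k\}$ be constant, or non-increasing with $c_0\le c^*$. Then for either rule, with probability at least $1-e^{-\eta n}$, none of the first $e^{\eta n}$ solutions cuts more than $(\frac12+7\delta)W$.

*Proof.* Let $r=\lceil70/\delta^2\rceil$ and $\vartheta=\delta^3/300$. Let $\gamma$ be a small positive rational, depending only on $\delta$, and let $N$ be a large even integer with $\gamma N$ integral. Take six classes of vertices with
$$|A^\pm|=\gamma N,\qquad |H^\pm|=N,\qquad |L^\pm|=rN,$$
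and put $H=H^+\cup H^-$ and $L=L^+\cup L^-$. Join the following pairs of sets completely.

| Sets | Weight of each edge |
|---|---|
| $A^+$ and $A^-$ | $1$ |
| $H$ and $L$ | $\gamma^2/(16\delta r)$ |
| $A^\pm$ and $H^\pm$ (equal signs) | $\gamma/8$ |
| $A^\pm$ and $L^\pm$ (equal signs) | $\gamma/(8r)$ |

The weight between $H$ and $L$ is $W_0=\gamma^2N^2/(4\delta)$, and $W=(1+6\delta)W_0$. Vertices of $A^\pm$ have degree $5\gamma N/4$, and all others have degree at most $\gamma^2N/(4\delta)$. Put $c^*=\gamma^{3/2}N$. For small $\gamma$, the assertions about the graph and part (i) follow.

Start with $x=\pm1$ on $A^\pm$ and with each of the other four classes split equally. Within a class, $\Delta_v/c_k=tx_v$ for a common value $t$. The mean $m$ of $x$ on that class has conditional drift
$$\frac1n\big[a(-t)-a(t)-\kappa(t)m\big],\qquad \kappa(t)=a(t)+a(-t)\in[1,2].\tag{14}$$

By Azuma's inequality, if $\eta$ is small then the following event has probability at least $1-e^{-\eta n}$: up to time $e^{\eta n}$, every sum of at most $n$ consecutive martingale differences of a class mean is at most $\vartheta/3$ in modulus. We work on this event.

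Suppose that $Z_0=0$ and
$$Z_{k+1}=(1-\kappa_k/n)Z_k+e_k/n+\zeta_k,$$
where $\kappa_k\in[1,2]$ and the $\zeta_k$ obey the same bound on sums. We claim that
$$|Z_k|\le\vartheta+\max_{j<k}|e_j| .\tag{15}$$
Indeed, $Z_k=\sum_{j<k}\omega_j(e_j/n+\zeta_j)$ with weights that increase in $j$ and satisfy $0\le\omega_j\le(1-1/n)^{k-1-j}$. For $0<s<1$, the indices with $\omega_j>s$ form an interval made of at most $2+\log(1/s)$ blocks of length at most $n$. Integrating over $s$ gives $|\sum_j\omega_j\zeta_j|\le\vartheta$, and (15) follows.

Let $H_k$ and $L_k$ be the means of $x$ on $H$ and $L$ at time $k$. It suffices to show that $|H_k|,|L_k|\le\delta/4$, since the cut is at most $W_0(1-H_kL_k)/2+6\delta W_0$.

If the temperature is constant and exceeds $c^*$, then $|t|\le\sqrt\gamma/(4\delta)$ outside $A^\pm$. For small $\gamma$, (14) and (15) bound the four class means by $2\vartheta$, and we are done.

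In the remaining cases $\{c_k\}$ is non-increasing and at most $c^*$. As long as the means on $A^\pm$ are within $2\vartheta$ of $\pm1$, these classes have $\pm t\ge1/(2\sqrt\gamma)$. Their distances from $\pm1$ then satisfy the above recursion with $e_k=2a(|t|)\le\vartheta$. By (15) and induction, they stay within $2\vartheta$ of $\pm1$.

Put $b_k=\gamma^2N/(8\delta rc_k)$, which is non-decreasing, and $\Gamma(b)=4be^{-b\delta/2}\le3/\delta$. Assume that $|H_j|,|L_j|\le\delta/4$ for $j<k$. At such a time $j$, let $t_\pm$ be the values of $t$ on $H^\pm$. Then $t_+$ and $-t_-$ have the same sign and modulus at least $rb_j\delta/2$, and they differ by at most $2rb_j(|L_j|+2\vartheta)$. The same holds on $L^\pm$, with $b_j$ and $H_j$ in place of $rb_j$ and $L_j$.

Both rules satisfy $|a'(t)|\le e^{-|t|}$ for $t\ne0$. Average (14) over each pair of classes and apply (15) with $\kappa_j=\kappa(t_+)$. This gives
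$$|H_k|\le\vartheta+\max_{j<k}\Gamma(rb_j)(|L_j|+2\vartheta),\qquad |L_k|\le\vartheta+\max_{j<k}\Gamma(b_j)(|H_j|+2\vartheta).$$
For $i\le j$, monotonicity of the schedule implies
$$\Gamma(rb_j)\Gamma(b_i)\le16\,rb_j^2e^{-rb_j\delta/2}\le\frac{35}{r\delta^2}\le\frac12 .$$
Substituting the second bound into the first gives $\max_{j\le k}|H_j|\le22\vartheta/\delta$, and then $|L_k|\le73\vartheta/\delta^2$. Both are less than $\delta/4$, which completes the induction. ∎

Since $W\ge\eta nd$, Theorem 1 with $\varepsilon=\eta\delta$ applies to these graphs once they are large enough. With the same proposals and the same starting solution, masked annealing cuts an expected weight of at least $(\alpha-7\delta)W$ in $O(n^2)$ iterations. Theorem 3 makes no claim about non-constant schedules that start above $c^*$.

## References

ANDREWS, D. F. AND MALLOWS, C. L. (1974) Scale mixtures of normal distributions. *J. R. Statist. Soc.* B **36**, 99–102.

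ANILY, S. AND FEDERGRUEN, A. (1987) Simulated annealing methods with general acceptance probabilities. *J. Appl. Prob.* **24**, 657–667.

BURER, S. AND MONTEIRO, R. (2003) A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Programming* **95**, 329–357.

DOERR, B., RAJABI, A. AND WITT, C. (2022) Simulated annealing is a polynomial-time approximation scheme for the minimum spanning tree problem. arXiv:2204.02097.

DUECK, G. AND SCHEUER, T. (1990) Threshold accepting: a general purpose optimization algorithm appearing superior to simulated annealing. *J. Comput. Phys.* **90**, 161–175.

FRANK, M. AND WOLFE, P. (1956) An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3**, 95–110.

GOEMANS, M. AND WILLIAMSON, D. (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. Assoc. Comput. Mach.* **42**, 1115–1145.

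HAJEK, B. (1988) Cooling schedules for optimal annealing. *Math. Operat. Res.* **13**, 311–329.

HARRIS, R., PLISCHKE, M. AND ZUCKERMANN, M. (1973) New model for amorphous magnetism. *Phys. Rev. Lett.* **31**, 160–162.

JERRUM, M. AND SORKIN, G. (1998) The Metropolis algorithm for graph bisection. *Discrete Appl. Math.* **82**, 155–175.

KALE, S. AND SESHADHRI, C. (2010) Combinatorial approximation algorithms for MaxCut using random walks. arXiv:1008.3938.

KHOT, S., KINDLER, G., MOSSEL, E. AND O'DONNELL, R. (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* **37**, 319–357.

LIU, K., MOHANTY, S., RAGHAVENDRA, P., RAJARAMAN, A. AND WU, D. (2024) Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

MAURER, A. (2016) A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, Springer, 3–17.

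MEI, S., MISIAKIEWICZ, T., MONTANARI, A. AND OLIVEIRA, R. (2017) Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In *Proc. Conference on Learning Theory*.

MERMIN, N. D. (1967) Absence of ordering in certain classical systems. *J. Math. Phys.* **8**, 1061–1064.

MOSSEL, E., O'DONNELL, R. AND OLESZKIEWICZ, K. (2010) Noise stability of functions with low influences: invariance and optimality. *Ann. Math.* **171**, 295–341.

OPENAI (2026) A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math.

OVEIS GHARAN, S. AND VONDRÁK, J. (2011) Submodular maximization by simulated annealing. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1007.1632.

SASAKI, G. AND HAJEK, B. (1988) The time complexity of maximum matching by simulated annealing. *J. Assoc. Comput. Mach.* **35**, 387–403.

SCHUUR, P. C. (1997) Classification of acceptance criteria for the simulated annealing algorithm. *Math. Operat. Res.* **22**, 266–275.

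SOTO, J. (2015) Improved analysis of a Max-Cut algorithm based on spectral partitioning. *SIAM J. Discrete Math.* **29**, 259–268.

TREVISAN, L. (2008) Max Cut and the smallest eigenvalue. arXiv:0806.1978.

TSITSIKLIS, J. (1989) Markov chains with rare transitions and simulated annealing. *Math. Operat. Res.* **14**, 70–90.
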